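# Sequential Certification at Minimum Task Loss: A Short Pathwise Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of Huang's theorem on the task loss of certifying a label over a finite environment class. The theorem says that the optimal loss at error probability $\delta$ is $C_i\log(1/\delta)$ to first order, where $C_i$ is the value of a covering linear program, and that Certification Track-and-Stop attains this loss in every environment. Our upper bound uses one exponential supermartingale to control how far a log-likelihood ratio can fall below a fixed fraction of its drift. That estimate bounds both the time needed to find the right design and the time needed to stop. The lower bound is an application of Jensen's inequality to a two-valued random variable. The hypotheses and the policy are unchanged, and zero losses need no separate probabilistic analysis. The same argument gives the policy an $O(\sqrt{\log(1/\delta)})$ remainder.

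## 1 Introduction

### 1.1 The question and its scope

An agent acting through a compressed history may want to know whether the compression raises its Bayes risk. Huang (2026a) formulates this as a sequential test. Each of finitely many known environments carries a binary adequacy label. The agent chooses actions, sees their outputs, and pays task losses that it does not see. It must eventually announce the true label with error probability at most $\delta$.

The main theorem of that paper consists of a lower bound, a matching upper bound for Certification Track-and-Stop (CTS), and the resulting limit

$$
R^*_\delta(E_i)/\log(1/\delta)\longrightarrow C_i .
$$

We ask how little is needed to prove it. We prove all three statements, including the treatment of zero losses and, in the lower bound, of infinite divergences and infinite expected stopping times.

### 1.2 Results and their status

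**A. The upper bound.** Let $Z_j(t)$ be the log-likelihood ratio of the true environment against environment $j$, and let $I_j(t)$ be its accumulated drift. Under any sampling rule,

$$
Z_j(t)\ge(1-\varepsilon)I_j(t)-W_\varepsilon\qquad\text{for all }j\text{ and }t,
$$

where $W_\varepsilon$ has an exponential tail. We use this inequality twice. If $j$ is the maximum-likelihood estimate, then $Z_j(t)\le0$. If $j$ prevents stopping, then $Z_j(t)$ is at most the stopping threshold. Each case bounds $I_j(t)$, and counting actions then bounds $t$.

The allowance $\varepsilon I_j(t)$ scales with information rather than with time. It therefore also works for competitors that only forced exploration can separate from the truth, whose drift may grow like $\sqrt t$. For these competitors the original proof turns to empirical distributions and entropy continuity.

**B. The lower bound.** We truncate first and apply Jensen's inequality with a test variable that does not depend on the alternative. The truncated counts, rescaled, are feasible for the linear program. No case distinction on the expected stopping time arises.

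**C. By-products.** CTS has loss at most $C_iL+c\sqrt L$, where $L=\log(1/\delta)$. The proof also recovers the known compatibility criterion for observationally equivalent environments.

### 1.3 Relation to the closest proofs

The original proof uses nine lemmas for the lower bound and fifteen for the upper bound. A later version (Huang, 2026b) shortens the lower bound and replaces CTS by a policy with screening, tracking and fallback stages. It obtains an $O(\sqrt L)$ remainder for that policy and shows that this order is unavoidable in general. Neither the rate nor the compatibility criterion is therefore new here.

As outlined in its Section 3, the later analysis accounts separately for a screening error, the loss after such an error, the chance of reaching the fallback, and termination of the fallback. Our proof has no stages and no exceptional events. It derives one inequality for the stopping time on almost every path and takes its expectation. It also applies to CTS itself, as the original theorem requires.

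### 1.4 Organization

Section 2 states the model, the theorem and the policy. Section 3 treats arbitrary designs and observable classes. Section 4 credits the ingredients. Appendices A and B prove the lower and upper bounds.

## 2 The Certification Model and Main Theorem

### 2.1 The model

There are $K\ge2$ environments $E_1,\dots,E_K$ with labels $\Theta_i\in\{0,1\}$, and both labels occur. The origin of the labels plays no role. Put $\mathrm{Alt}(i)=\{j:\Theta_j\ne\Theta_i\}$.

The action set $\mathcal A$ has $k<\infty$ elements. In $E_i$, action $a$ has loss $g_i(a)$ and output law $K_i^a$ on a finite set. Write $d_{ij}^a\in[0,\infty]$ for the Kullback–Leibler divergence $d(K_i^a\|K_j^a)$, and set $0\cdot\infty=0$.

A policy may use a random seed whose law is the same in all environments. Let $\mathcal F_t$ be generated by the seed and the first $t$ actions $A_u$ and outputs $Y_u$. The policy consists of $\mathcal F_t$-measurable actions $A_{t+1}$, a stopping time $\tau$ and an $\mathcal F_\tau$-measurable answer $\hat\Theta$. For $\delta\in(0,\frac12)$ it is *$\delta$-correct* if, for every $i$,

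$$
\mathbb P_i(\tau<\infty)=1\qquad\text{and}\qquad\mathbb P_i(\hat\Theta\ne\Theta_i)\le\delta .
$$

Let $N_a(t)$ count the uses of $a$ in the first $t$ rounds. The loss of a policy is

$$
R(\pi,E_i)=\sum_a g_i(a)\,\mathbb E_iN_a(\tau),
$$

and $R^*_\delta(E_i)$ is its infimum over $\delta$-correct policies. The log-likelihood ratios are

$$
Z_{ij}(t)=\sum_{u\le t}\log\frac{K_i^{A_u}(Y_u)}{K_j^{A_u}(Y_u)}.
$$

**Assumptions.** We keep the names used by Huang (2026a).

- **(H1)** Under $\mathbb P_i$, the law of $Y_{t+1}$ given $\mathcal F_t$ is $K_i^{A_{t+1}}$.
- **(H2)** Whenever $j\in\mathrm{Alt}(i)$, some $a$ has $0<d_{ij}^a<\infty$.
- **(H2⁺)** Whenever $j\ne i$, some $a$ has $d_{ij}^a>0$.
- **(H3)** All losses are finite and nonnegative.
- **(H4)** Every $K_i^a$ has full support.

### 2.2 The certification complexity

For $n\in[0,\infty)^{\mathcal A}$ write $|n|=\sum_an_a$ and $\langle g,n\rangle=\sum_ag(a)n_a$. Define

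$$
F_i=\Big\{n\in[0,\infty)^{\mathcal A}:\ \sum_an_ad_{ij}^a\ge1\ \text{ for all }j\in\mathrm{Alt}(i)\Big\},
\qquad C_i=\inf_{n\in F_i}\langle g_i,n\rangle .
$$

We call the elements of $F_i$ *designs*. Under (H2) a design exists, so $C_i<\infty$.

### 2.3 Main results

Apart from the remainder in Theorem 2(b), the following statements are due to Huang (2026a, Section 3.3). Here $\mathrm{kl}$ is the divergence between Bernoulli laws.

**Theorem 1 (Lower bound).** *Assume (H1), (H2) and (H3). For every $\delta\in(0,\frac12)$, every $\delta$-correct $\pi$ and every $i$,*

$$
R(\pi,E_i)\ge C_i\,\mathrm{kl}(\delta,1-\delta)\ge C_i\log\frac1{2.4\,\delta}.
$$

*Hence $\liminf_{\delta\to0}R^*_\delta(E_i)/L\ge C_i$.*

**Theorem 2 (Upper bound for CTS).** *Assume (H1), (H2), (H2⁺), (H3) and (H4).*

*(a) The policy $\pi_\delta^{\mathrm{CTS}}$ is $\delta$-correct. Its stopping and decision rules give $\mathbb P_i(\tau<\infty,\hat\Theta\ne\Theta_i)\le\delta$ for all $i$ under any sampling rule.*

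*(b) For every $i$, $\limsup_{\delta\to0}R(\pi_\delta^{\mathrm{CTS}},E_i)/L\le C_i$. In fact, for a constant $c$ depending only on the model,*

$$
R(\pi_\delta^{\mathrm{CTS}},E_i)\le C_iL+c\sqrt L\qquad\text{for all }\delta\in(0,\tfrac12).
$$

**Corollary 3 (The limit).** *Under the assumptions of Theorem 2, $R^*_\delta(E_i)/L\to C_i$ for every $i$, and CTS attains the limit. If $C_i=0$, then $R^*_\delta(E_i)=0$ for every $\delta\in(0,\frac12)$.*

### 2.4 The CTS strategy

**Allocation.** Let $\eta=0$ if all entries of the loss table are positive, and let $\eta=1/\log\max\{e,L\}$ otherwise. For each $i$, fix a probability vector $w^i$ on $\mathcal A$ that maximizes the continuous function

$$
\Phi_i(w)=\frac{\min_{j\in\mathrm{Alt}(i)}\sum_aw_ad_{ij}^a}{\langle g_i+\eta,w\rangle}.
$$

**Sampling.** Let $\hat\imath_t$ be a maximum-likelihood environment after $t$ rounds, and put $h(t)=\sqrt{t+k^2}-2k$. If $\min_aN_a(t)<h(t)$, play a least-used action. Otherwise play a maximizer of $tw_a^{\hat\imath_t}-N_a(t)$.

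**Stopping and decision.** Stop at the first $t\ge1$ with

$$
\max_l\min_{j\in\mathrm{Alt}(l)}Z_{lj}(t)>\beta(t,\delta):=\log\frac{2t(K-1)}\delta,
$$

and announce the label of $\hat\imath_t$.

This is the rule in Appendix B of Huang (2026a). Algorithm 1 of that paper differs slightly: it first plays each action once, it starts testing at $t=k$, and its exploration override amounts to using $h(t+1)$ in place of $h(t)$. Our proof covers both forms and any tie-breaking. It needs only that the stopping condition is checked at every $t\ge k$, together with two properties of the sampling rule:

- **(S1)** If $\min_aN_a(t)<h(t)$, then $A_{t+1}$ is a least-used action.
- **(S2)** The action $a=A_{t+1}$ satisfies $N_a(t)\le\max\{\sqrt t,\ tw_a^{\hat\imath_t}\}$.

Property (S1) is immediate. For (S2), an initializing action has count zero, and a forced action has count below $h(t+1)\le\sqrt t$. A tracked action maximizes the numbers $tw_a^{\hat\imath_t}-N_a(t)$. These sum to zero, so their maximum is nonnegative.

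## 3 Arbitrary Designs and Observable Classes

Write $i\sim j$ if $K_i^a=K_j^a$ for all $a$. Under (H2), the members of a class $B$ of this relation share a label and hence a design set $F_B$. Theorem 2 will follow from the next statement, which involves no losses.

**Proposition 4 (Expected counts).** *Assume (H1), (H2) and (H4). Choose designs $n^i\in F_i$ with $|n^i|\le s$, such that $n^i=n^j$ whenever $i\sim j$. Run the sampling, stopping and decision rules of Section 2.4 with $w^i=n^i/|n^i|$. The resulting policy is $\delta$-correct, and*

$$
\mathbb E_iN_a(\tau)\le n_a^iL+c\sqrt L\qquad\text{for all }i,\ a\text{ and }\delta\in(0,\tfrac12).
$$

*The constant $c$ depends only on the output laws and on $s$. In particular, the designs may vary with $\delta$.*

The proof is in Appendix B. It also yields the following criterion, proved by Huang (2026a) for positive losses and by Huang (2026b) for nonnegative losses.

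**Corollary 5 (Compatibility).** *Assume (H1), (H2), (H3) and (H4), and put $J_B=\min_{n\in F_B}\sum_{i\in B}\langle g_i,n\rangle$. Every $\delta$-correct policy satisfies*

$$
\sum_{i\in B}R(\pi,E_i)\ge J_B\,\mathrm{kl}(\delta,1-\delta).
$$

*One family of $\delta$-correct policies attains all the limits $C_i$ if and only if $J_B=\sum_{i\in B}C_i$ for every class $B$. Equivalently, the programs within each class have a common minimizer.*

**Proof.** The counts have the same law throughout $B$. The displayed bound is therefore Theorem 1 for one member of $B$, with its loss vector replaced by $\sum_{i\in B}g_i$.

We have $J_B\ge\sum_{i\in B}C_i$, with equality exactly when a common minimizer exists. If one family attains all the limits, dividing the display by $L$ and letting $\delta\to0$ forces equality. Conversely, apply Proposition 4 to common minimizers and combine it with Theorem 1. ∎

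## 4 Related Work

The table compares the devices used in the original proof with those used here.

| Task | Huang (2026a) | This proof |
|---|---|---|
| Lower bound | Transportation lemma, limits of $\mathrm{kl}$, three cases | Jensen's inequality at $\tau\wedge m$ |
| Error probability | Maximal inequality on a geometric grid | Ville's inequality at one level |
| Exploration | Potential function and budget lemma | Last time above the curve |
| Finding the design | Empirical laws, $\chi^2$ bound, entropy continuity | Lemma 6 |
| Stopping time | Second concentration argument, good events, tail sums | Lemma 6 again |
| Zero losses | Stopping analysis repeated with new schedules | Finiteness of the vertex set |

### 4.1 Sequential design and tracking

Playing the best design for the current maximum-likelihood estimate, and controlling the last time that estimate is wrong, go back to Chernoff (1959). Nitinawarat and Veeravalli (2015) treat nonuniform control costs. Multistage procedures like that of Huang (2026b) descend from Kiefer and Sacks (1963).

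The CTS sampling rule has the form of the D-tracking rule of Garivier and Kaufmann (2016). Bounding excess counts from above, and then using that they sum to zero, is the standard way to analyze such rules. Lin et al. (2026) give a finite-sample analysis of tracking in active hypothesis testing that proceeds through good events and tail sums.

### 4.2 Maximal deviations and change of measure

Qin, Klabjan and Russo (2017) control observation noise by a light-tailed random variable and then argue path by path. We borrow that method. Our supermartingale belongs to the family originating with Wald (1944), and Lemma 6 is a line-crossing inequality of the kind developed by Howard et al. (2020). Balsubramani (2026) records the exact tilted martingale under adaptive sampling, together with its Ville bound.

The information constraint in Appendix A is that of Kaufmann, Cappé and Garivier (2016), who also give the constant $2.4$. We derive it by the Jensen argument behind the Donsker–Varadhan variational formula. The exactness of small perturbations in Appendix B.4 is a special case of a result of Mangasarian and Meyer (1979), and we include its proof.

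### 4.3 Scope of the contribution

These tools are established. Our contribution is the proof assembled from them, in which one deviation variable, measured against accumulated information, does all the work of concentration. No lemma of Huang (2026a,b) and no existing tracking or optimality theorem is assumed.

## 5 Conclusion

In a finite class, finding the right design and stopping are both level-crossing questions for the same log-likelihood ratios. One lower bound on those ratios answers both and proves the optimality of CTS. The argument uses finiteness of the class and fixed output laws. It makes no claim about continuous classes, kernel switching or representation repair.

## Appendix A. Proof of the Lower Bound (Theorem 1)

**Guide to this section.** We build a design from the truncated counts and then remove the truncation. The numerical estimate is checked last.

### A.1 The information constraint and LP scaling

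Fix $i$ and put $r=(1-\delta)/\delta>1$. For an integer $m\ge1$ let

$$
\sigma=\tau\wedge m,\qquad x_a=\mathbb E_iN_a(\sigma)\le m,\qquad G_m=\{\tau\le m,\ \hat\Theta=\Theta_i\}.
$$

Let $V=r$ on $G_m$ and $V=1/r$ elsewhere. We claim that, for every $j\in\mathrm{Alt}(i)$,

$$
\sum_ax_ad_{ij}^a\ \ge\ \ell_m:=\mathbb E_i\log V=\big(2\mathbb P_i(G_m)-1\big)\log r. \tag{1}
$$

We may assume that the left side is finite. Then, $\mathbb P_i$-almost surely, only actions with $d_{ij}^a<\infty$ are used up to $\sigma$. Since $\{t\le\sigma\}\in\mathcal F_{t-1}$, conditioning each of the at most $m$ increments on the past shows that the left side equals $\mathbb E_iZ_{ij}(\sigma)$.

Given the seed, there are finitely many transcripts stopped at $\sigma$, and each determines $V$. For a transcript of positive $\mathbb P_i$-probability, multiplying that probability by $e^{-Z_{ij}(\sigma)}$ gives its $\mathbb P_j$-probability. As $\mathbb P_j(G_m)\le\delta$,

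$$
\mathbb E_i\big[Ve^{-Z_{ij}(\sigma)}\big]\le\mathbb E_jV\le\delta r+\frac{1-\delta}r=1 .
$$

Jensen's inequality gives $\mathbb E_i\log V-\mathbb E_iZ_{ij}(\sigma)\le0$, which is (1).

By $\delta$-correctness, $\lim_m\mathbb P_i(G_m)\ge1-\delta$. Hence

$$
\lim_m\ell_m\ge(1-2\delta)\log r=\mathrm{kl}(\delta,1-\delta)>0 .
$$

For large $m$, (1) says that $x/\ell_m\in F_i$, so $R(\pi,E_i)\ge\langle g_i,x\rangle\ge C_i\ell_m$. Letting $m\to\infty$ proves the first inequality of Theorem 1.

This argument did not use (H2). It therefore also shows that no $\delta$-correct policy exists when some $F_i$ is empty, which is the case $C_i=\infty$.

### A.2 The numerical estimate

Let $\phi(\delta)=\mathrm{kl}(\delta,1-\delta)+\log\delta=(1-2\delta)\log(1-\delta)+2\delta\log\delta$. Then

$$
\phi'(\delta)=2\log\frac\delta{1-\delta}+\frac1{1-\delta},\qquad
\phi''(\delta)=\frac2{\delta(1-\delta)}+\frac1{(1-\delta)^2}\ge8 .
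$$

Taylor's theorem at $1/3$ gives

$$
\phi(\delta)\ge\phi(\tfrac13)-\frac{\phi'(\tfrac13)^2}{16}
=\frac{\log2}3-\log3-\frac{(\tfrac32-2\log2)^2}{16}>-0.87>-\log2.4 .
$$

This is the second inequality of Theorem 1. Dividing by $L$ gives the statement about the limit inferior. ∎

## Appendix B. Proof of the Upper Bound (Theorem 2)

**Guide to this section.** B.1 proves the deviation estimate and B.2 bounds the error probability. B.3 proves Proposition 4, B.4 deduces Theorem 2, and B.5 proves Corollary 3. Assumptions (H1), (H2) and (H4) hold throughout. We use two textbook facts.

- *Ville's inequality* (Ville, 1939). A nonnegative supermartingale $M$ with $M_0=1$ satisfies $\mathbb P(\sup_tM_t\ge x)\le1/x$ for $x>0$.
- *Vertices.* A nonempty polyhedron in the nonnegative orthant has finitely many vertices, and a linear function with nonnegative coefficients attains its minimum at one of them. If all coefficients are positive, every minimizer is a convex combination of minimizing vertices.

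### B.1 The deviation estimate

Consider the finitely many variables $X=\log\big(K_i^a(Y)/K_j^a(Y)\big)$ with $Y\sim K_i^a$. Each is bounded, has mean $d_{ij}^a\ge0$, and vanishes identically if that mean is zero. We can therefore fix $b\ge1$ such that all of them satisfy

$$
|X|\le b,\qquad\mathbb EX^2\le b\,\mathbb EX .
$$

Let $\kappa$ be the smallest positive value among the $d_{ij}^a$.

Fix the true environment $i$, and let the sampling rule continue after $\tau$. For $\varepsilon\in(0,1)$ define

$$
I_j(t)=\sum_aN_a(t)\,d_{ij}^a,\qquad
W_\varepsilon=\max_j\sup_{t\ge0}\big[(1-\varepsilon)I_j(t)-Z_{ij}(t)\big]\ge0 .
$$

**Lemma 6.** *Under any sampling rule, $\mathbb P_i(W_\varepsilon\ge x)\le Ke^{-\varepsilon x/b}$ for all $x\ge0$. In particular, $\mathbb E_iW_\varepsilon\le Kb/\varepsilon$ and $\mathbb E_iW_\varepsilon^2\le2Kb^2/\varepsilon^2$.*

**Proof.** Put $\lambda=\varepsilon/b$. Since $e^{-u}\le1-u+u^2$ for $|u|\le1$, each $X$ above satisfies

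$$
\mathbb Ee^{-\lambda X}\le1-\lambda(1-\lambda b)\,\mathbb EX\le e^{-\lambda(1-\varepsilon)\mathbb EX}.
$$

By (H1), $\exp\big(\lambda[(1-\varepsilon)I_j(t)-Z_{ij}(t)]\big)$ is therefore a supermartingale starting at $1$. Apply Ville's inequality and sum over $j$. Integrating the tail gives the moments. ∎

### B.2 The error probability under any sampling rule

If $\tau<\infty$, some $l$ has $Z_{lj}(\tau)>\beta(\tau,\delta)>0$ for all $j\in\mathrm{Alt}(l)$. No such $j$ maximizes the likelihood, so $\hat\Theta=\Theta_l$.

If this answer is wrong, then $i\in\mathrm{Alt}(l)$, and hence $e^{Z_{li}(\tau)}>2(K-1)/\delta$. Under $\mathbb P_i$, the process $e^{Z_{li}(t)}$ is a nonnegative martingale starting at $1$. Ville's inequality, summed over $l\ne i$, gives

$$
\mathbb P_i(\tau<\infty,\ \hat\Theta\ne\Theta_i)\le\delta/2. \tag{2}
$$

### B.3 Expected counts: proof of Proposition 4

Write $n=n^i$ and $w=n/|n|$. Steps 1–4 are deterministic.

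*Step 1 (exploration).* Put $\mu(t)=\min_aN_a(t)$. Let $u\le t$ be the last time with $\mu(u)\ge h(u)$. Such a time exists because $h(0)\le0$. By (S1), rounds $u+2,\dots,t$ play least-used actions, and any $k$ consecutive such rounds raise $\mu$ by at least one. Since $h'\le1/k$,

$$
\mu(t)\ge h(u)+\Big\lfloor\frac{t-u-1}k\Big\rfloor\ge h(u)+\frac{t-u}k-1\ge h(t)-1\ge\sqrt t-3k .
$$

*Step 2 (finding the design).* Suppose $\hat\imath_t=j\not\sim i$. Then $Z_{ij}(t)\le0$, and some action has $d_{ij}^a\ge\kappa$. Thus

$$
\kappa(\sqrt t-3k)\le I_j(t)\le2W_{1/2}.
$$

Consequently the tracked allocation equals $w$ at all times

$$
t>T:=(3k+2W_{1/2}/\kappa)^2 .
$$

*Step 3 (counts).* Suppose $a$ has been played by time $t$, most recently in round $u+1$. Then $N_a(t)=N_a(u)+1$. If $u\le T$, then $N_a(u)\le T$. Otherwise (S2) gives $N_a(u)\le\max\{\sqrt t,tw_a\}$. So for all $a$ and $t$,

$$
N_a(t)\le tw_a+\Delta(t),\qquad\Delta(t):=\sqrt t+T+1. \tag{3}
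$$

The differences $N_a(t)-tw_a$ sum to zero, so their negative parts total at most $k\Delta(t)$. Because $0\le d_{ij}^a\le b$ and $n\in F_i$,

$$
I_j(t)\ge t/|n|-kb\,\Delta(t)\qquad\text{for all }j\in\mathrm{Alt}(i). \tag{4}
$$

*Step 4 (stopping).* Let $0<\varepsilon\le\frac14$ and $k\le t<\tau$. The policy has not stopped, so some $j\in\mathrm{Alt}(i)$ has $Z_{ij}(t)\le\beta(t,\delta)\le L+\log(2K)+\sqrt t$. By (4) and the definition of $W_\varepsilon$,

$$
(1-\varepsilon)\,t/|n|\le L+\log(2K)+\sqrt t+W_\varepsilon+kb\,\Delta(t).
$$

Put $\gamma=s(\log(2K)+2kb)$. Multiplying by $|n|\le s$ and using $T\ge1$ gives

$$
(1-\varepsilon)t\le|n|L+\gamma\,(W_\varepsilon+T+\sqrt t).
$$

Now use $\gamma\sqrt t\le\varepsilon t+\gamma^2/\varepsilon$ and $(1-2\varepsilon)^{-1}\le1+4\varepsilon\le2$. This bounds every integer $t$ with $k\le t<\tau$, and therefore

$$
\boxed{\ \tau\le k+(1+4\varepsilon)\,|n|\,L+2\gamma\,\big(W_\varepsilon+T+\gamma/\varepsilon\big).\ } \tag{5}
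$$

*Step 5 (expectation).* Below, $c$ denotes constants depending only on the output laws and $s$. Lemma 6 gives $\mathbb E_iT\le c$ and $\mathbb E_iW_\varepsilon\le c/\varepsilon$. Take $\varepsilon=1/(5\sqrt L)$, which is below $\frac14$ because $L>\log2$. Then (5) yields

$$
\mathbb E_i\tau\le|n|L+c\sqrt L .
$$

In particular, $\tau$ is almost surely finite. As $i$ was arbitrary, (2) shows that the policy is $\delta$-correct. Finally, (3) at $t=\tau$ and Jensen's inequality give

$$
\mathbb E_iN_a(\tau)\le w_a\,\mathbb E_i\tau+\sqrt{\mathbb E_i\tau}+\mathbb E_iT+1\le n_aL+c\sqrt L .\qquad∎
$$

### B.4 Cost assembly: proof of Theorem 2

By (H2), $\Phi_i$ is positive at the uniform allocation, hence also at its maximizer $w^i$. We may therefore define

$$
n^i=\frac{w^i}{\min_{j\in\mathrm{Alt}(i)}\sum_aw_a^id_{ij}^a}\in F_i,
\qquad\text{so that}\qquad w^i=\frac{n^i}{|n^i|}.
$$

For every $v\in F_i$,

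$$
\frac1{\langle g_i+\eta,n^i\rangle}=\Phi_i(w^i)\ge\Phi_i\Big(\frac v{|v|}\Big)\ge\frac1{\langle g_i+\eta,v\rangle}.
$$

Thus $n^i$ minimizes $\langle g_i+\eta,\cdot\rangle$ on $F_i$. The coefficients are positive, so $n^i$ is a convex combination of minimizing vertices. Hence $|n^i|\le s$, where $s$ is the largest value of $|v|$ over the vertices of $F_1,\dots,F_K$. This $s$ does not depend on $\delta$.

Under (H2⁺) every class is a singleton, so Proposition 4 applies to CTS. Together with (2), it proves part (a). It also gives

$$
R(\pi_\delta^{\mathrm{CTS}},E_i)\le\langle g_i,n^i\rangle L+c\sqrt L, \tag{6}
$$

where $c$ now depends on the losses as well.

Choose a vertex $v^*$ of $F_i$ with $\langle g_i,v^*\rangle=C_i$. Each vertex $v$ minimizing $\langle g_i+\eta,\cdot\rangle$ satisfies

$$
C_i\le\langle g_i,v\rangle\le\langle g_i+\eta,v^*\rangle\le C_i+\eta s .
$$

There are finitely many vertices, and $\eta\to0$ as $\delta\to0$. Hence for all sufficiently small $\delta$, every such $v$ has $\langle g_i,v\rangle=C_i$, and so $\langle g_i,n^i\rangle=C_i$. For these $\delta$, (6) is part (b). For the remaining $\delta$, both $L$ and $\langle g_i,n^i\rangle$ are bounded, and it suffices to enlarge $c$. ∎

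### B.5 Synthesis: proof of Corollary 3

The limit and its attainment follow from Theorems 1 and 2. For the last assertion we use the free-probe construction of Huang (2026a), with CTS as the fallback.

Suppose $C_i=0$. Then $v^*$ is supported on actions that are free in $E_i$, so these actions together separate $i$ from every $j\in\mathrm{Alt}(i)$. Play each free action $m$ times. Announce $\Theta_i$ if $Z_{ij}\ge\log(2/\delta)$ for all $j\in\mathrm{Alt}(i)$. Otherwise discard the data and run CTS at level $\delta/2$.

Under $j\in\mathrm{Alt}(i)$, the early announcement has probability at most $\delta/2$ by Ville's inequality. In every other environment it is correct. The policy is therefore $\delta$-correct.

Its loss in $E_i$ is the finite number $R(\pi_{\delta/2}^{\mathrm{CTS}},E_i)$ times the probability of running CTS. By the law of large numbers, that probability tends to zero as $m\to\infty$. Hence $R^*_\delta(E_i)=0$. ∎
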